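\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\G}{\mathfrak G}
\newcommand{\cG}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\Z}{\mathrm Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\val}{\mathrm{val}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cav}{\mathrm{Cav}}
\newcommand{\nr}{\mathrm{NR}}

\begin{document}

\title[Repeated games with countably many states]
{Rates of convergence in repeated games with countably many states:
a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

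\begin{abstract}
A theorem of F.~Sandomirskiy determines, for a non-degenerate prior on a
countable set of states, the growth exponent of the maximal variation of
martingales of beliefs. It also gives the exponent of the slowest convergence
of values in zero-sum repeated games with incomplete information on one side,
bounded payoffs, and countable action sets.

We give a short elementary proof of this theorem. Both lower bounds come from a
single strategy in the game of prediction with expert advice: the informed
player tosses a coin for each state and biases the coin of the true one. The
same argument determines the maximal variation up to absolute constants for
every prior on a countable set and every number of stages.
\end{abstract}

\maketitle

\section{Introduction}\label{sect_intro}

In the model of R.~Aumann and M.~Maschler (see the books \cite{AM} and
\cite{MSZ}) a zero-sum game is repeated $N$ times, and its payoffs depend on a
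state $k\in K$ that is drawn from a prior $\rho$ and shown to Player~1 alone.
The value of the repeated game exceeds its limit by an error term. For payoffs
bounded by $1$ this term is at most $\Psi_N(\rho)/N$, where the maximal
variation $\Psi_N(\rho)$ is the largest expected distance that a martingale of
beliefs starting at $\rho$ can travel in $N$ steps.

For finite $K$ the error term is $O(1/\sqrt N)$, and S.~Zamir \cite{Zamir}
showed that this order is attained. A.~Neyman \cite{Neyman} extended the bound
to all priors of finite entropy on a countable set and asked for which priors
$\Psi_N(\rho)=O(\sqrt N)$. F.~Sandomirskiy \cite{S} discovered that heavier
tails produce other powers of $N$. Let $\alpha_\Psi(\rho)$ be the growth
exponent of $\Psi_N(\rho)$, and let $\alpha_\cG(\rho)$ be the supremum of the
exponents of the error term over games that have bounded payoffs, countable
action sets, and values (see Sections~\ref{sect_def} and~\ref{sect_results}).
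The main theorem of \cite{S} says that for countable $K$ and any $\rho$ with at
least two atoms
\[
\alpha_\Psi(\rho)=\alpha_\cG(\rho)+1=\frac12+\varepsilon^*(\rho).
\]
Here, with $\rho_k=\rho(\{k\})$,
\begin{equation}\label{eq_Z}
\begin{gathered}
\Z_\varepsilon(\rho)=\sum_{k:\,\rho_k>0}\rho_k
\Big(\ln\frac1{\rho_k}\Big)^{\frac12-\varepsilon},\\
\varepsilon^*(\rho)=\inf\{\varepsilon\in[0,1/2]\mid
\Z_\varepsilon(\rho)<\infty\}.
\end{gathered}
\end{equation}

The proof in \cite{S} has three parts. The upper bound combines B.~De~Meyer's
representation of the variation \cite{DeM} with a large deviation estimate and
a rearrangement argument. The lower bound on $\Psi_N$ uses a martingale of
successive splittings at the median if $\varepsilon^*(\rho)>0$, and De~Meyer's
limit theorem if $\varepsilon^*(\rho)=0$. This bound is then transferred to a
game assembled from copies of Zamir's example, by means of F.~Gensbittel's
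martingale formula for the value \cite{Gens}.

The proof given here uses none of these tools. Its main point is the choice of
the game. Player~1 names a finite set $X\subset K$, Player~2 names a state $j$,
and the payoff in state $k$ is
\[
\one_X(k)-\one_X(j).
\]
We let Player~1 draw $X$ by independent coin tosses, with a bias in favor of
the true state only. One application of the Cauchy--Schwarz inequality shows
what this strategy guarantees. Since the error term is at most
$\Psi_N(\rho)/N$, this also bounds the maximal variation from below. Thus no
extremal martingale has to be constructed, and light and heavy tails are
treated together. The result matches the upper bound up to an absolute
constant, so we obtain more than the exponents. The only facts from game theory
that we use without proof are the minimax theorem for finite games and Kuhn's
equivalence of mixed and behavioral strategies. The additional results of
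\cite{S} on uncountable $K$ are not considered.

Several ingredients are borrowed. The upper bound is the coordinatewise entropy
argument of \cite[Section~4.1]{Neyman}, where S.~Kwapie\'n is thanked for
suggesting the approach; we stop just before the step that produces Shannon's
entropy. The payoff above is the regret with respect to expert $k$ in
prediction with expert advice \cite{FS,GPS}. Hiding one biased coin among fair
ones and comparing with the all-fair distribution is a standard way to bound
regret from below \cite{ACFS,KSU}. Related lower bounds appear in \cite{Koolen}
for two experts with unequal weights and in \cite{NBCOR} for quantile regret
with finitely many experts. What we add is the use of this game for the present
problem, with biases adapted to an arbitrary prior.

\section{Games and martingales: main definitions}\label{sect_def}

Throughout the paper $K$ is finite or countably infinite, $\Delta(K)$ is the
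set of probability distributions on $K$, and $\|\cdot\|$ is the $\ell^1$-norm.
A distribution is non-degenerate if it has at least two atoms. The setting is
that of \cite{S}.

Let $\Gamma=(K,I,J,A)$, where $I$ and $J$ are the action sets and
$A:K\times I\times J\to\R$. In the game $\Gamma_N(\rho)$ a state $k$ is drawn
from $\rho$ and revealed only to Player~1. At stages $n=1,\dots,N$ the players
simultaneously choose $i_n\in I$ and $j_n\in J$, and then both observe these
actions. If they use behavioral strategies $\sigma$ and $\tau$, Player~2 pays
Player~1
\[
g_N(\rho,\sigma,\tau)=\frac1N\,\E\sum_{n=1}^N A^k_{i_n,j_n}.
\]
When the lower value $\sup_\sigma\inf_\tau g_N$ equals the upper value
$\inf_\tau\sup_\sigma g_N$, this number is denoted by $\val[\Gamma_N(\rho)]$.
The non-revealing game $\Gamma_1^\nr(\rho)$ is the one-shot game with payoff
$\sum_k\rho_kA^k_{i,j}$, played in mixed actions. Its value is denoted by
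$u_\Gamma(\rho)$.

The class $\cG(K)$ consists of those $\Gamma$ for which $I$ and $J$ are
countable, $\|A\|_\infty=\sup|A^k_{i,j}|$ is finite, and the games
$\Gamma_N(\rho)$ and $\Gamma_1^\nr(\rho)$ have values for all $\rho$ and $N$.
For such $\Gamma$ the error term is
\[
\err[\Gamma_N(\rho)]=\val[\Gamma_N(\rho)]-\cav[u_\Gamma](\rho),
\]
where $\cav[u_\Gamma](\rho)$ is the supremum of $\sum_m\beta_mu_\Gamma(\rho^m)$
over all representations of $\rho$ as a finite convex combination
$\sum_m\beta_m\rho^m$ with $\rho^m\in\Delta(K)$.

\subsection{The maximal variation and the error term}

Let $\M(\rho)$ be the set of $\Delta(K)$-valued martingales $(\mu_n)_{n\ge0}$,
on arbitrary filtered probability spaces, with $\mu_0=\rho$. The maximal
variation is
\[
\Psi_N(\rho)=\sup_{\mu\in\M(\rho)}\sum_{n=1}^N\E\|\mu_n-\mu_{n-1}\|.
\]
The next result is classical and is also the starting point of \cite{S}. It is
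usually stated for finite games, so we recall its proof.

\begin{theorem}[R.~Aumann and M.~Maschler]\label{th_AM}
For $\Gamma\in\cG(K)$, $\rho\in\Delta(K)$, and $N\in\N$,
\[
0\le\err[\Gamma_N(\rho)]\le\frac{\|A\|_\infty}{N}\Psi_N(\rho).
\]
\end{theorem}

\begin{proof}
Fix $\eta>0$. If $\rho=\sum_m\beta_m\rho^m$, let Player~1 draw a label $m$ with
probability $\beta_m\rho^m_k/\rho_k$ and then use an $\eta$-optimal mixed
action of $\Gamma_1^\nr(\rho^m)$ independently at every stage. Given $m$, the
state has law $\rho^m$ and is independent of the play. So he gets at least
$\sum_m\beta_mu_\Gamma(\rho^m)-\eta$, which proves the left inequality.

Now fix $\sigma$. The conditional law $\mu_n$ of the state given the first $n$
pairs of actions is computed from $\sigma$ alone. Let Player~2 use at stage $n$
an $\eta$-optimal mixed action of $\Gamma_1^\nr(\mu_{n-1})$. Then $(\mu_n)$ is
a martingale starting at $\rho$, and $i_n$ and $j_n$ are independent given the
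earlier actions. Hence
\begin{align*}
\E A^k_{i_n,j_n}&=\E\sum_{l\in K}\mu_n(l)A^l_{i_n,j_n}\\
&\le\E\, u_\Gamma(\mu_{n-1})+\eta+\|A\|_\infty\E\|\mu_n-\mu_{n-1}\|.
\end{align*}
Finally, $\E\,u_\Gamma(\mu_{n-1})\le\cav[u_\Gamma](\rho)$. Indeed, $\mu_{n-1}$
has mean $\rho$ and takes countably many values. Merging all but finitely many
of them into their barycenter changes the left-hand side by at most
$2\|A\|_\infty$ times the merged probability, which can be made arbitrarily
small. Averaging over $n$ gives the right inequality.
\end{proof}

\section{The results}\label{sect_results}

With the convention $\ln0=-\infty$, the exponents in question are
\[
\alpha_\Psi(\rho)=\limsup_{N\to\infty}\frac{\ln\Psi_N(\rho)}{\ln N},\qquad
\alpha_\cG(\rho)=\sup_{\Gamma\in\cG(K)}\limsup_{N\to\infty}
\frac{\ln\err[\Gamma_N(\rho)]}{\ln N}.
\]
The following statement comprises Theorems~3.1, 3.2, and~3.3 of \cite{S}, with
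a slightly smaller constant in the first of them. The quantities
$\Z_\varepsilon$ and $\varepsilon^*$ are defined in \eqref{eq_Z}.

\begin{theorem}[F.~Sandomirskiy]\label{th_main}
Let $K$ be countable and $\rho\in\Delta(K)$. For all $\varepsilon\in[0,1/2]$
and $N\in\N$,
\begin{equation}\label{eq_family}
\Psi_N(\rho)\le2N^{\frac12+\varepsilon}\Z_\varepsilon(\rho).
\end{equation}
If $\rho$ is non-degenerate, then
\begin{equation}\label{eq_identity}
\alpha_\Psi(\rho)=\alpha_\cG(\rho)+1=\frac12+\varepsilon^*(\rho).
\end{equation}
\end{theorem}

We deduce it from an estimate that holds for each $N$. Given $\rho$ and $N$,
put
\[
t_k=\rho_k\min\Big\{N,\sqrt{N\ln(1/\rho_k)}\Big\},
\]
with $t_k=0$ if $\rho_k=0$. Consider the sum of these numbers, and the same sum
with one largest term deleted:
\[
T_N(\rho)=\sum_{k\in K}t_k,\qquad
\Phi_N(\rho)=T_N(\rho)-\max_{k\in K}t_k.
\]
The maximum exists because $T_N(\rho)\le N$. Let $\G=(K,I,J,A)$ be given by
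\begin{equation}\label{eq_game}
I=\{X\subset K\mid X\text{ is finite}\},\quad J=K,\quad
A^k_{X,j}=\one_X(k)-\one_X(j).
\end{equation}

\begin{theorem}\label{th_two_sided}
Let $K$ be countable. Then $\G\in\cG(K)$, and for all $\rho\in\Delta(K)$ and
$N\in\N$
\begin{equation}\label{eq_two_sided}
\frac{\Phi_N(\rho)}{64}\le N\,\err[\G_N(\rho)]\le\Psi_N(\rho)
\le\min\{2T_N(\rho),\,4\Phi_N(\rho)\}.
\end{equation}
\end{theorem}

Sections~\ref{sect_upper} and~\ref{sect_lower} contain the proof of
Theorem~\ref{th_two_sided}. Theorem~\ref{th_main} is derived from it in
Section~\ref{sect_exponents}.

\section{The maximal variation: an upper bound}\label{sect_upper}

\begin{proposition}\label{prop_upper}
$\Psi_N(\rho)\le\min\{2T_N(\rho),\,4\Phi_N(\rho)\}$ for all $\rho\in\Delta(K)$
and $N\in\N$.
\end{proposition}

\begin{proof}
Take $\mu\in\M(\rho)$ and $k\in K$. Then $\xi_n=\mu_n(k)$ is a martingale with
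values in $[0,1]$ and mean $p=\rho_k$. We claim that
\begin{equation}\label{eq_scalar}
\sum_{n=1}^N\E|\xi_n-\xi_{n-1}|\le2t_k.
\end{equation}
The sum is at most $2Np$, since $|\xi_n-\xi_{n-1}|\le\xi_n+\xi_{n-1}$. It
remains to bound it by $2p\sqrt{N\ln(1/p)}$ for $p>0$.

The inequality $\ln x\ge1-1/x$ at $x=\sqrt{a/b}$ gives, for $a,b>0$,
\[
(\sqrt a-\sqrt b)^2\le a\ln a-a\ln b-a+b.
\]
This also holds for $a=0$ and $b\ge0$ if $0\ln0=0$. As $\xi_n=0$ almost surely
on $\{\xi_{n-1}=0\}$, we may take $a=\xi_n$ and $b=\xi_{n-1}$. The martingale
property gives $\E\,\xi_n\ln\xi_{n-1}=\E\,\xi_{n-1}\ln\xi_{n-1}$, so the
expectations telescope:
\[
\sum_{n=1}^N\E\big(\sqrt{\xi_n}-\sqrt{\xi_{n-1}}\big)^2
\le\E\,\xi_N\ln\xi_N-p\ln p\le p\ln\frac1p.
\]
Also $\sum_{n=1}^N\E\big(\sqrt{\xi_n}+\sqrt{\xi_{n-1}}\big)^2\le4Np$. The
Cauchy--Schwarz inequality now yields \eqref{eq_scalar}.

Summing \eqref{eq_scalar} over $k$ gives the bound $2T_N(\rho)$. The
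coordinates of $\mu_n-\mu_{n-1}$ add up to zero, so for every $k$
\[
\|\mu_n-\mu_{n-1}\|\le2\sum_{l\ne k}|\mu_n(l)-\mu_{n-1}(l)|.
\]
Choosing $k$ with the largest $t_k$ gives the bound $4\Phi_N(\rho)$.
\end{proof}

\section{The error term: a lower bound}\label{sect_lower}

\subsection{The game $\G_N(\rho)$ and its value}

\begin{lemma}\label{lm_value}
The $4$-tuple \eqref{eq_game} belongs to $\cG(K)$, and $u_\G\equiv0$. In
particular, $\err[\G_N(\rho)]=\val[\G_N(\rho)]$.
\end{lemma}

\begin{proof}
The action sets are countable, and $\|A\|_\infty\le1$. In the non-revealing
game Player~1 makes the payoff zero by choosing $X=\varnothing$, and Player~2
makes it zero by drawing $j$ from $\rho$. So $u_\G\equiv0$.

It remains to check that $\G_N(\rho)$ has a value. For fixed strategies $g_N$
is linear in $\rho$ with coefficients in $[-1,1]$. Hence the upper and lower
values are $1$-Lipschitz in $\rho$, and we may assume that $\rho$ has a finite
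support $S$. Restricting the actions to $X\subset S$ and $j\in S$ gives a
finite game, which has a value $v$. Each player can use his optimal strategy
from this game in $\G_N(\rho)$. Player~2 reads each $X_n$ as $X_n\cap S$, which
does not affect the payoffs. Player~1 reads each $j_n\notin S$ as a fixed
$s\in S$, which can only understate his payoff, because
$\one_{X_n}(j_n)=0\le\one_{X_n}(s)$. Thus both players guarantee $v$.
\end{proof}

\subsection{A strategy of the informed player}

\begin{lemma}\label{lm_coins}
For any $\rho\in\Delta(K)$, $N\in\N$, and numbers $\delta_k\in[0,1]$, $k\in K$,
\[
4\,\val[\G_N(\rho)]\ge
\sum_{k\in K}\rho_k\delta_k-\sup_{k\in K}\rho_k\delta_ke^{N\delta_k^2}.
\]
\end{lemma}

\begin{proof}
Fix a finite $S\subset K$. In a state $k\notin S$ Player~1 always chooses
$\varnothing$ and gets $0$. In a state $k\in S$ he draws $X_n\subset S$ afresh
at every stage: it contains $k$ with probability $(1+\delta_k)/2$ and each
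other element of $S$ with probability $1/2$, all independently.

Fix a strategy $\tau$ of Player~2 and a stage $n$. For $k\in S$ let $\P_k$ be
the law of the play $(X_1,j_1,\dots,X_N,j_N)$ in state $k$. Under $\P_k$ the
set $X_n$ is independent of $j_n$ and contains any given $j\ne k$ with
probability at most $1/2$. So the expected payoff at stage $n$ in state $k$ is
at least
\begin{equation}\label{eq_stage}
\frac{\delta_k}{2}\big(1-\P_k(j_n=k)\big).
\end{equation}

Let $\Q$ be the law of the play when all the coins are fair and Player~2 still
uses $\tau$. The numbers $q_k=\Q(j_n=k)$ satisfy $\sum_{k\in S}q_k\le1$. In the
likelihood ratio the factors contributed by $\tau$ cancel, and
\[
L_k=\frac{d\P_k}{d\Q}=\prod_{m=1}^N(1+\delta_ks_m),\qquad
s_m=2\cdot\one_{X_m}(k)-1.
\]
Under $\Q$ the $s_m$ are independent fair signs. Therefore
$\E_\Q L_k^2=(1+\delta_k^2)^N\le e^{N\delta_k^2}$, and by the Cauchy--Schwarz
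inequality
\[
\P_k(j_n=k)=\E_\Q\big[L_k\one_{\{j_n=k\}}\big]
\le\sqrt{q_ke^{N\delta_k^2}}\le\frac{1+q_ke^{N\delta_k^2}}{2}.
\]
Insert this into \eqref{eq_stage} and average over the state. The expected
payoff at every stage is at least
\[
\frac14\sum_{k\in S}\rho_k\delta_k\big(1-q_ke^{N\delta_k^2}\big)
\ge\frac14\Big(\sum_{k\in S}\rho_k\delta_k
-\sup_{k\in K}\rho_k\delta_ke^{N\delta_k^2}\Big).
\]
Since $\tau$ is arbitrary, the value is at least this number. It remains to let
$S$ increase to $K$.
\end{proof}

\subsection{The choice of biases}

\begin{proof}[Proof of Theorem~\ref{th_two_sided}]
By Lemma~\ref{lm_value}, Theorem~\ref{th_AM}, and
Proposition~\ref{prop_upper}, only the first inequality in
\eqref{eq_two_sided} is left to prove. Put
\[
\delta_k=\frac12\min\Big\{1,\sqrt{\ln(1/\rho_k)/N}\Big\}
\]
if $\rho_k>0$, and $\delta_k=0$ otherwise. For each atom $k$ we have
$\rho_k\delta_k=t_k/(2N)$ and $e^{N\delta_k^2}\le\rho_k^{-1/4}$. Hence
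Lemmas~\ref{lm_value} and~\ref{lm_coins} give
\begin{equation}\label{eq_inf}
8N\,\err[\G_N(\rho)]\ge
\inf_{k:\,\rho_k>0}\big(T_N(\rho)-t_k\rho_k^{-1/4}\big).
\end{equation}

Fix an atom $k$ and write $p=\rho_k$. Every other atom $l$ has $\rho_l\le1-p$,
so $\ln(1/\rho_l)\ge p$ and $t_l\ge\rho_l\sqrt{Np}$. Thus
\[
T_N(\rho)-t_k\ge(1-p)\sqrt{Np}.
\]
On the other hand, $\sqrt p\,\ln(1/p)\le2/e<(7/8)^2$ on $(0,1]$, and therefore
\[
t_k\big(p^{-1/4}-1\big)
\le\big(1-p^{1/4}\big)\sqrt{Np}\,\sqrt{\sqrt p\,\ln(1/p)}
\le\frac78(1-p)\sqrt{Np}.
\]
The last two displays show that
\[
T_N(\rho)-t_kp^{-1/4}\ge\frac{T_N(\rho)-t_k}{8}\ge\frac{\Phi_N(\rho)}{8}.
\]
Together with \eqref{eq_inf} this proves the theorem.
\end{proof}

\section{Computation of the exponents}\label{sect_exponents}

\begin{proof}[Proof of Theorem~\ref{th_main}]
We omit the argument $\rho$ and write $\ell_k=\ln(1/\rho_k)$ for the atoms $k$.
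The minimum of two numbers is at most any weighted geometric mean of them, so
\[
\min\big\{N,\sqrt{N\ell_k}\big\}
\le N^{2\varepsilon}(N\ell_k)^{\frac12-\varepsilon}.
\]
Hence $T_N\le N^{\frac12+\varepsilon}\Z_\varepsilon$, and \eqref{eq_family}
follows from $\Psi_N\le2T_N$. In particular,
$\alpha_\Psi\le\frac12+\varepsilon^*$.

Let $\rho$ be non-degenerate. Theorem~\ref{th_AM} gives
$\alpha_\cG\le\alpha_\Psi-1$. By \eqref{eq_two_sided} we have
$N\,\err[\G_N]\ge\Psi_N/256$, so in fact $\alpha_\cG=\alpha_\Psi-1$.

Each ratio $t_k/\sqrt N=\rho_k\min\{\sqrt N,\sqrt{\ell_k}\}$ is at most $1$ and
is non-decreasing in $N$. Since $\Phi_N=\min_k\sum_{l\ne k}t_l$, it follows
that
\begin{equation}\label{eq_compare}
T_N\le\Phi_N+\sqrt N\qquad\text{and}\qquad\Phi_N\ge\Phi_1\sqrt N,
\end{equation}
where $\Phi_1>0$ by non-degeneracy. As $\Phi_N\le64\Psi_N$, we get
$\alpha_\Psi\ge\frac12$ and $T_N=O(\Psi_N)$.

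Suppose that $\alpha_\Psi<\frac12+\varepsilon^*$, and choose
$\alpha_\Psi-\frac12<\gamma<\varepsilon<\varepsilon^*$. Then
$\varepsilon\in(0,1/2)$, and $T_N\le CN^{\frac12+\gamma}$ for some $C$ and all
$N$. An atom with $\ell_k\ge N$ has $t_k=N\rho_k$, so
\[
\rho(\{k\mid\ell_k\ge N\})\le T_N/N\le CN^{\gamma-\frac12}.
\]
Split the atoms into those with $\ell_k<1$ and those with
$2^r\le\ell_k<2^{r+1}$, $r\ge0$. This gives
\[
\Z_\varepsilon\le1+C\sum_{r=0}^\infty
2^{(r+1)(\frac12-\varepsilon)}\,2^{r(\gamma-\frac12)}<\infty,
\]
which contradicts $\varepsilon<\varepsilon^*$. Thus \eqref{eq_identity} holds.
\end{proof}

\section{Concluding remarks}\label{sect_conclusion}

Because Theorem~\ref{th_two_sided} holds for each $N$, it settles two points
that the exponents do not detect.

The first is Neyman's question \cite[Section~4.2]{Neyman}. By monotone
convergence $T_N(\rho)/\sqrt N$ increases to $\Z_0(\rho)$. Hence
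\eqref{eq_two_sided} and the first inequality in \eqref{eq_compare} show that,
for countable $K$,
\[
\sup_N\frac{\Psi_N(\rho)}{\sqrt N}<\infty
\quad\Longleftrightarrow\quad\Z_0(\rho)<\infty.
\]
This criterion is stated in \cite{S}. Its necessity does not follow from
\eqref{eq_identity} alone, since $\Z_0(\rho)$ can be infinite while
$\varepsilon^*(\rho)=0$.

The second is the question from \cite[Section~7]{S} whether $\limsup$ can be
replaced by $\liminf$ in the definitions of $\alpha_\Psi$ and $\alpha_\cG$. In
general it cannot. Let $n_m=2^{m!}$ for $m\ge1$, and let $K$ be a union of
disjoint blocks. The $m$th block consists of $2^{n_m^4}$ equally likely states
of total mass $c/n_m$, where $c$ is the normalizing constant. On this block
$\ln(1/\rho_k)$ lies between two constant multiples of $n_m^4$. So
$\Z_\varepsilon(\rho)$ is finite exactly when $\sum_mn_m^{1-4\varepsilon}$ is,
and $\varepsilon^*(\rho)=1/4$. Thus $\alpha_\Psi(\rho)=3/4$ and
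$\alpha_\cG(\rho)=-1/4$. However, for $N=n_{m+1}^2$ and a constant $C$
independent of $m$,
\[
T_N(\rho)\le C\sqrt N\sum_{r\le m}n_r+CN\sum_{r>m}\frac1{n_r}
\le2C\sqrt N\,(n_m+1),
\]
and $n_m=N^{1/(2m+2)}$. Along these $N$ we therefore have
$\Psi_N(\rho)\le N^{\frac12+o(1)}$ and, by Theorem~\ref{th_AM},
$\err[\Gamma_N(\rho)]\le N^{-\frac12+o(1)}$ for every $\Gamma\in\cG(K)$.

\begin{thebibliography}{99}

\bibitem{ACFS} Auer P, Cesa-Bianchi N, Freund Y, Schapire R (2002)
The nonstochastic multiarmed bandit problem.
SIAM J Comput 32:48--77

\bibitem{AM} Aumann R, Maschler M (1995)
Repeated games with incomplete information.
MIT Press, Cambridge

\bibitem{DeM} De Meyer B (1998)
The maximal variation of a bounded martingale and the central limit theorem.
Ann Inst H Poincar\'e Probab Statist 34:49--59

\bibitem{FS} Freund Y, Schapire R (1997)
A decision-theoretic generalization of on-line learning and an application to
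boosting.
J Comput System Sci 55:119--139

\bibitem{Gens} Gensbittel F (2015)
Extensions of the $\cav(u)$ theorem for repeated games with incomplete
information on one side.
Math Oper Res 40:80--104

\bibitem{GPS} Gravin N, Peres Y, Sivan B (2016)
Towards optimal algorithms for prediction with expert advice.
Proc 27th ACM-SIAM Symposium on Discrete Algorithms. arXiv:1409.3040

\bibitem{KSU} Kleinberg R, Slivkins A, Upfal E (2019)
Bandits and experts in metric spaces.
J ACM 66(4). arXiv:1312.1277

\bibitem{Koolen} Koolen W (2013)
The Pareto regret frontier.
Advances in Neural Information Processing Systems 26:863--871

\bibitem{MSZ} Mertens J-F, Sorin S, Zamir S (2015)
Repeated games.
Cambridge University Press, Cambridge

\bibitem{NBCOR} Negrea J, Bilodeau B, Campolongo N, Orabona F, Roy D (2021)
Minimax optimal quantile and semi-adversarial regret via root-logarithmic
regularizers.
Advances in Neural Information Processing Systems 34. arXiv:2110.14804

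\bibitem{Neyman} Neyman A (2013)
The maximal variation of martingales of probabilities and repeated games with
incomplete information.
J Theor Probab 26:557--567. arXiv:1208.3164

\bibitem{S} Sandomirskiy F (2014)
Repeated games of incomplete information with large sets of states.
Int J Game Theory 43:767--789. arXiv:1205.6791

\bibitem{Zamir} Zamir S (1971)
On the relation between finitely and infinitely repeated games with incomplete
information.
Int J Game Theory 1:179--198

\end{thebibliography}
\end{document}
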